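# On the Memory Needed by an Intermittently Available Two-Way Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay that its users reach only from time to time must hold their data in between. The known scheme for the two-pair two-way Gaussian relay channel with an intermittent relay lets it hold entire codewords. We ask how many bits it really has to store. We work in the symmetric setting and assume that each pair's uplink SNR is at least its downlink SNR. For every combination of delayed and instantaneous state information, we find the least memory that attains the capacity region to within a bounded gap. Below this threshold the gap grows linearly in the missing memory. When all SNRs are equal, the threshold is one, two or three samples of $\log(1+\mathsf{SNR})$ bits. It is one if the relay has delayed state information, and the relay can then be a state-blind modulo accumulator. It is two if all terminals have instantaneous state information, and three if only the relay does. Thus the state information of the end users, which has only a bounded effect on capacity, can save a third of the relay's memory.

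## I. Introduction

A relay shared among several pairs of users may be available to each pair only part of the time. Lin and Wang [1] modeled this by a two-pair two-way relay channel in which the links of each pair are switched by a Bernoulli process. They found the capacity region of the symmetric channel to within a bounded gap. It is the intersection of an uplink region and a downlink region, and it depends essentially on the state information of the relay alone.

This decomposition is paid for with storage. The relay decodes long lattice codewords and keeps them for the downlink. With delayed state information it also records every overheard symbol, in order to quantize and resend it later. Its memory grows linearly with the blocklength. Experience with erasure networks suggests that some growth is unavoidable, since a finite buffer is sometimes empty when it could transmit and sometimes full when it could receive.

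In this paper we ask how much the intermittent relay must remember. The answer differs from the usual one because of two features of the model that the decomposition does not exploit. First, one state switches both directions of a link, so a pair can refill the relay whenever it drains it. Second, the end users both listen and transmit, so they can keep overheard signals on the relay's behalf.

Our main contribution is the memory threshold for bounded-gap optimality in the symmetric setting, when each uplink is at least as strong as the corresponding downlink. For reciprocal gains, with link capacities of $n_1\ge n_2$ bits, the thresholds are as follows.

| State information at the relay | At the end users | Memory (bits) |
|---|---|---|
| delayed | either | $n_1$ |
| instantaneous | instantaneous | $n_1+n_2$ |
| instantaneous | delayed | $n_1+2n_2$ |

The lower bounds hold for arbitrary codes. They compare different futures of the state process, all of which one memory content must be ready to serve. For a relay with delayed state information we also obtain, to within a bounded gap, the region for every memory size. An example shows that the assumption on the uplink cannot be dropped. Finally, for $K$ pairs with equal SNRs and instantaneous state information at the users, the threshold is one sample or $K$ samples, according to the relay's state information.

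**Related work:** Static two-way relay channels were solved to within a bounded gap in [2], [3], and the intermittent downlink was studied further in [4]. None of these works limits the relay's memory. Memory requirements and finite-buffer losses in line networks with independent erasures are analyzed in [5]–[7]. Buffer-aided bidirectional relaying is treated in [8], where the optimal protocol assumes infinite buffers. To our knowledge, no memory threshold was known for the channel of [1].

Several of our tools are borrowed. Combining overheard packets comes from erasure broadcast channels with feedback [9]–[11]. Mixing two new packets and repairing the mixture later appears in [12]. Retrospective alignment by distributed transmitters appears in [13], and algebraic recovery from collisions in [14]. We use a variant of the binary expansion model [15] and return to the Gaussian channel by thinning the codebook, in the spirit of [16]. The bounds that do not involve memory use the degraded-channel argument of [17], as [1] does.

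## II. Problem Formulation

### A. Channel Model

Users $\mathsf A_i$ and $\mathsf B_i$ form pair $i\in\{1,2\}$. They exchange independent uniform messages, each of rate $R_i$, through a full-duplex relay $\mathsf R$:

$$Y_{\mathsf U_i}[t]=h_{\mathsf U_i\mathsf R}S_i[t]X_{\mathsf R}[t]+Z_{\mathsf U_i}[t],\qquad \mathsf U=\mathsf A,\mathsf B,$$

$$Y_{\mathsf R}[t]=\sum_{i}S_i[t]\big(h_{\mathsf R\mathsf A_i}X_{\mathsf A_i}[t]+h_{\mathsf R\mathsf B_i}X_{\mathsf B_i}[t]\big)+Z_{\mathsf R}[t].$$

The noises are i.i.d. $\mathcal{CN}(0,1)$, and every input has average power at most one over the blocklength $N$. The states $S_i[t]$ are i.i.d. Bernoulli $p$, with $0<p<1$ and $q:=1-p$. We write a value of $S[t]$ as $s_1s_2$. A slot with $S_i[t]=1$ is a *visit* of pair $i$.

As in [1], the setting is symmetric: $|h_{\mathsf R\mathsf U_i}|^2=\mathsf{SNR}_{\mathsf Ri}$ and $|h_{\mathsf U_i\mathsf R}|^2=\mathsf{SNR}_{i\mathsf R}$, with $\mathsf{SNR}_{1\mathsf R}\ge\mathsf{SNR}_{2\mathsf R}$.

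### B. Activity State Information and Relay Memory

A user's input at time $t$ is a function of its message, its past outputs, and either $S^{t-1}$ ($\mathrm u=\mathrm d$, delayed) or $S^t$ ($\mathrm u=\mathrm i$, instantaneous). Decoders know $S^N$.

A relay with *$m$ bits of memory* has a register $Q[t]$ that takes at most $2^m$ values. The initial value $Q[0]$ is fixed, and

$$Q[t]=f_t(Q[t-1],Y_{\mathsf R}[t],S^t),\qquad 
X_{\mathsf R}[t]=\begin{cases}\varphi_t(Q[t-1],S^{t-1}),&\mathrm r=\mathrm d,\\ \varphi_t(Q[t-1],S^{t}),&\mathrm r=\mathrm i.\end{cases}$$

The state history is not charged to the memory. This only strengthens the lower bounds, since our relays use at most the current state.

Let $\mathscr C_m(\mathrm u,\mathrm r)$ be the capacity region. The case $m=\infty$, with $Q[t]=Y_{\mathsf R}^t$, is the model of [1].

## III. Main Results

*Notations:* Logarithms are to base 2, and $\mathcal C(x):=\log(1+x)$. Put

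$$n_i:=\mathcal C(\mathsf{SNR}_{i\mathsf R}),\qquad n_0:=\mathcal C(\max_i\mathsf{SNR}_{\mathsf Ri}).$$

To *lower* a rate pair by $\delta$ is to replace each $R_i$ by $(R_i-\delta)^+$. Two regions are *within $\delta$* of each other if lowering by $\delta$ maps each into the other. Let $\Delta_m(\mathrm u,\mathrm r)$ be the least $\delta$ for which $\mathscr C_m(\mathrm u,\mathrm r)$ is within $\delta$ of $\mathscr C_\infty(\mathrm u,\mathrm r)$.

**Rate Regions:** For $x_1\ge x_2\ge 0$, let $\mathscr D_{\mathrm d}(x_1,x_2)$ be the set of $(R_1,R_2)\ge0$ with

$$R_2\le px_2,\qquad (1+q)R_1+R_2\le p(1+q)x_1,\qquad R_1+(1+q)R_2\le px_1+pqx_2. \tag{1}$$

Let $\mathscr D_{\mathrm i}(x_1,x_2)$ be the set of $(R_1,R_2)\ge0$ with

$$R_1\le px_1,\qquad R_2\le px_2,\qquad R_1+R_2\le px_1+pqx_2. \tag{2}$$

At $(n_1,n_2)$ these are the downlink regions of [1], up to a bounded gap. Our standing assumption is

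$$\mathsf{SNR}_{\mathsf Ri}\ge \mathsf{SNR}_{i\mathsf R},\qquad i=1,2. \tag{3}$$

It includes reciprocal gains, for which $n_0=n_1$.

**Theorem III.1 (Memory Thresholds).** *Assume (3), and define*

$$m^\star(\mathrm d,\mathrm d)=m^\star(\mathrm i,\mathrm d)=n_1,\qquad m^\star(\mathrm i,\mathrm i)=n_1+n_2,$$

$$m^\star(\mathrm d,\mathrm i)=n_1+n_2+(n_1+n_2-n_0)^+ .$$

*There is an absolute constant $\Delta$ such that, in each of the four settings,*

*(a) $\Delta_m\le\Delta$ if $m\ge m^\star$;*

*(b) $\Delta_m\ge \frac{p^4q^2}{6}(m^\star-m)-\Delta$ for every $m$.*

**Theorem III.2 (Every Memory Size, Delayed State Information).** *Assume (3). For every $m\ge0$ and either $\mathrm u$, the region $\mathscr C_m(\mathrm u,\mathrm d)$ is within $\Delta$ of*

$$\mathscr D_{\mathrm d}(\min\{n_1,m\},\min\{n_2,m\}).$$

*The inner bound is attained by a time-invariant relay that uses no state information. If $m\le n_2$, then $\mathscr C_m(\mathrm u,\mathrm i)$ is also within $\Delta$ of this region.*

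Without (3), no fixed number of samples need suffice.

**Proposition III.3.** *Let $n_1=n_2=n$, $\mathcal C(\mathsf{SNR}_{\mathsf R1})=(1-p/2)n$ and $\mathcal C(\mathsf{SNR}_{\mathsf R2})=2n$. For every fixed $\mu$ and in all four settings, $\Delta_{\mu n}$ grows linearly in $n$.*

**Theorem III.4 ($K$ Pairs).** *Consider $K$ pairs with independent Bernoulli $p$ states, all SNRs equal to $2^n-1$, and $\mathrm u=\mathrm i$. Then (a) and (b) of Theorem III.1 hold with $m^\star(\mathrm i,\mathrm d)=n$ and $m^\star(\mathrm i,\mathrm i)=Kn$. Here $\Delta$ depends only on $K$, and the slope in (b) is $pq^{K-1}/K^2$.*

**Remark:** Our proof gives $\Delta=175$ for two pairs. We have not optimized this constant, and it is much larger than the gap in [1], so the results are high-SNR statements. We do not determine the full region for $\mathrm r=\mathrm i$ and $n_2<m<m^\star$, or the thresholds for $K\ge3$ and $\mathrm u=\mathrm d$.

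The schemes are given in Sections IV and V, and Appendix A transfers them to the Gaussian channel. Appendix B proves the outer bounds and completes Theorems III.1 and III.2. Appendices C and D prove the other two statements.

## IV. Proof of the Inner Bound with Delayed State Information at the Relay

### A. A Word Model

For even $k$, a *$k$-bit word* is an element of $(\mathbb Z/2^{k/2}\mathbb Z)^2$. A *field* of width $k$ is a range $[o,o+k)$ of signal levels, with $o$ even, and it carries one such word. Put $\langle x\rangle:=\max\{0,2\lfloor x/2\rfloor-2\}$. Then $\langle x\rangle>x-4$, and

$$\langle x\rangle>0\ \Longrightarrow\ \langle x\rangle\le x-2\ \text{ and }\ 2^{\langle x\rangle+1}\le 2^x-1. \tag{4}$$

Fix even integers $k_1\ge k_2\ge 0$ with $k_i\le\langle n_i\rangle$. A *layout* consists of two parts.

- There are disjoint uplink fields, each used by one or both pairs. Those used by pair $i$ lie below level $\langle\mathcal C(\mathsf{SNR}_{\mathsf Ri})\rangle$. In each field the relay reads the sum of the words sent by the users that are on.
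- There are disjoint downlink fields in $[0,k_1)$. At each visit, the users of pair $i$ read those that lie in the top $k_i$ levels.

A scheme is *linear* if, for each state sequence, every word sent, stored or decoded is an integer combination of words of the same width available at that terminal.

Each user holds a list of data words. The *data of pair $i$* is the entrywise sum of the two partners' lists. A scheme succeeds if, with probability tending to one over the states, both users of each pair recover the data of that pair from their readings. Rates count data bits per slot.

**Lemma IV.1.** *Suppose a linear scheme achieves given rates in the word model, with at most four users transmitting at once and at most $F$ words read per slot by all terminals together. Then these rates, lowered by $12F$, are achievable on the Gaussian channel, with the same register and the same use of state information.*

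Our two-pair layouts have at most four uplink fields and three downlink fields, of which pair 2 reads two. Hence $F\le 14$, and the loss is at most 168 bits.

A pair *can send* any integer combination of its data and its past readings. Each partner evaluates the data part on its own list, and $\mathsf A_i$ adds the remaining part. We may therefore treat a pair as one terminal whose data must be returned to it. Once a pair has sent all its data, its further data words are zero.

### B. The Accumulator

Set $k_i=\langle\min\{n_i,m\}\rangle$. We use a *common* field of width $k_2$ and a *private* field of width $k_1-k_2$, the latter for pair 1 only. The common field is at the bottom on the uplink and at the top on the downlink. By (3), this is a valid layout.

The relay has one cell per field. In every slot it transmits the cell and then adds its reading to it. It stores $k_1\le m$ bits and ignores the states.

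**One pair on a field.** The pair presents its next data word in every slot, and advances when it learns that the slot was a visit. The difference between its readings at consecutive visits is the word it added at the first. This delivers $p$ words per slot. The private field is always used in this way.

**Two pairs on the common field.** We deliver $\rho:=p(1+q)/(2+q)$ words per slot to each pair, in two phases.

*Phase I* lasts $L$ slots. Both pairs present data words as above, and each uploads $pL+o(L)$ of them. Number the slots in which some pair is on by $j=1,2,\dots$ Let $T_j$ be the set of pairs on in slot $j$, let $M_j$ be the word they read, and let $x_{i,j}$ be the word that pair $i\in T_j$ adds. Then

$$M_{j+1}=M_j+\sum_{i\in T_j}x_{i,j}.$$

For every $j$ but the last, the users act as follows, using the delayed states. Here $i'$ denotes the pair other than $i$.

1. If $T_j=\{i\}$ and $i\in T_{j+1}$, pair $i$ has already received $x_{i,j}=M_{j+1}-M_j$.
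2. If $T_j=\{i\}$ and $T_{j+1}=\{i'\}$, put $M_{j+1}$ in a list $\mathcal L_i$. Pair $i$ needs this word and can send it as $M_j+x_{i,j}$. Pair $i'$ has read it.
3. If $T_j=\{1,2\}$, take the smallest $i\in T_{j+1}$ and put $x_{i',j}$ in a list $\mathcal L_0$. Pair $i'$ can send this word. So can pair $i$, as $M_{j+1}-M_j-x_{i,j}$. On receiving it, both pairs obtain their data word of slot $j$.

Let the vector $v$ consist of $\mathcal L_0$ and the entrywise sum of $\mathcal L_1$ and $\mathcal L_2$, with the shorter list padded by zeros. Each pair can send every entry of $v$. A pair that receives $v$ recovers its data, since it has read the other pair's list.

The sets $T_j$ are i.i.d., and a slot is active with probability $p(1+q)$. By the law of large numbers, $v$ has length

$$\Big(p^2+\frac{(pq)^2}{p(1+q)}\Big)L+o(L)=\frac{pL}{1+q}+o(L).$$

*Phase II* lasts $L/(1+q)+\epsilon L$ slots. In each slot each pair sends $b\cdot v$, with a new, independent, uniform binary vector $b$. These vectors are drawn in advance as part of the code.

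The difference between two consecutive readings of a pair is $c\cdot v$, where $c$ is the sum of the vectors $b$ added in between. For successive differences these sums run over disjoint sets. The sets are nonempty, because each contains the pair's own addition. Hence the vectors $c$ are i.i.d. uniform modulo 2.

With high probability each pair collects at least $p\epsilon L/2$ more equations than $v$ has entries, and they have full column rank modulo 2. Some maximal minor is then odd, and so invertible modulo $2^{k_2/2}$. Both pairs recover $v$. As $\epsilon\to0$, the rate tends to $p/(1+\frac1{1+q})=\rho$.

**The region.** Giving the common field to pair 1, to both pairs, or to pair 2 yields

$$(pk_1,0),\qquad \big(p(k_1-k_2)+\rho k_2,\ \rho k_2\big),\qquad \big(p(k_1-k_2),\ pk_2\big).$$

These are the dominant vertices of $\mathscr D_{\mathrm d}(k_1,k_2)$. No decoder uses the initial content of a cell, so the users can time-share without any change at the relay. Thus the accumulator achieves $\mathscr D_{\mathrm d}(k_1,k_2)$ in the word model.

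## V. Proof of the Inner Bound with Instantaneous State Information at the Relay

Set $k_i=\langle n_i\rangle$, and run the private field as before. Give one pair *priority*. In an active slot, the *served* pair is the priority pair if it is on, and the other pair otherwise.

It suffices to deliver $k_2$ bits to the served pair in each active slot. The two choices of priority then give

$$(pk_1,\ pqk_2)\qquad\text{and}\qquad\big(p(k_1-k_2)+pqk_2,\ pk_2\big),$$

which are the dominant vertices of $\mathscr D_{\mathrm i}(k_1,k_2)$.

### A. Instantaneous State Information at the End Users

The relay keeps one $k_2$-bit cell for each pair. Only the served pair transmits in the common field. The relay sends that pair's cell and overwrites it with the reading. Each word is therefore returned the next time its pair is served. With the private cell, the memory is $k_1+k_2\le m^\star(\mathrm i,\mathrm i)$.

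### B. Delayed State Information at the End Users

Now each pair must transmit as if it might be alone. A collision takes a word from the priority pair's stock without supplying a clean replacement. This suggests that the relay needs a spare word. We show that one spare is enough, however many collisions occur in a row.

Put $k_0=\langle n_0\rangle\ge k_1$ and $\kappa=(k_1+k_2-k_0)^+\le k_2$. Replace the common uplink field by a *shared* field of width $\kappa$ and one *exclusive* field of width $k_2-\kappa$ for each pair. Stack the uplink fields from the bottom in this order:

1. the fields used only by the pair with the weaker uplink;
2. the shared field;
3. the fields used only by the other pair.

If pair $i$ has the weaker uplink, it stays below level $k_i$. The total width is $k_1+k_2-\kappa\le k_0$, so the layout is valid. The top $k_2$ downlink levels are split into fields of widths $k_2-\kappa$ and $\kappa$.

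In every slot each pair presents its next word in its exclusive field and in the shared field. It advances when it learns that it was served.

On the exclusive fields the relay proceeds as in Section V-A, ignoring the pair that is not served. This takes two cells.

On the shared field, let $x$ be the word presented by the priority pair and $y$ the word presented by the other pair. The relay has cells $c_1,c_2,c_3$ and a flag bit $\phi$, all initially zero. With $r$ denoting its reading, it acts as follows.

| Pairs on | $r$ | Send | Update |
|---|---|---|---|
| priority only | $x$ | $c_1$ | $c_1\leftarrow r$ |
| other only | $y$ | $c_2$ | $c_2\leftarrow r$, $\ c_3\leftarrow c_3-\phi r$, $\ \phi\leftarrow0$ |
| both, $\phi=0$ | $x+y$ | $c_1$ | $c_1\leftarrow c_3$, $\ c_3\leftarrow r$, $\ \phi\leftarrow1$ |
| both, $\phi=1$ | $x+y$ | $c_1$ | $c_1\leftarrow r-c_3$ |

The word $y$ changes only after a slot of the second kind. Each row therefore preserves the following invariant.

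- We have $c_3=x^\ast+\phi y$, where $x^\ast$ and $c_1$ are integer combinations of the priority pair's words.
- Every word uploaded by the priority pair is an integer combination of $c_1$, $x^\ast$ and the words already delivered to that pair.

In the last row, for example, the new $c_1$ is $x-x^\ast$.

The state pattern "other only, both, both" delivers both $c_1$ and $x^\ast$, and so makes all earlier words of the priority pair decodable. With probability tending to one, it occurs in the last $\sqrt N$ slots. The other pair receives each of its words the next time it is served. Both pairs thus get the required rates.

The memory is

$$(k_1-k_2)+2(k_2-\kappa)+3\kappa=k_1+k_2+\kappa,$$

plus the flag if $\kappa>0$. If $\kappa>0$, then $k_2>0$, and (4) gives $k_1+k_2\le n_1+n_2-4$ and $\kappa<n_1+n_2-n_0$. In either case the total is at most $m^\star(\mathrm d,\mathrm i)$.

## Appendix

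### A. Proof of Lemma IV.1

Represent a $k$-bit word by a complex number with integer real and imaginary parts in $[0,2^{k/2})$. A terminal that places words $x_f$ in fields with offsets $o_f$ forms $x=\sum_f2^{o_f/2}x_f$. If these fields lie below level $k$, then $|x|^2\le2^{k+1}$.

A user sends $x$ divided by its uplink gain, and the relay sends $2^{-(k_1+1)/2}x$. By (4), all inputs have peak power at most one.

The relay reads a field $[o,o+k)$ as $\lfloor 2^{-o/2}Y_{\mathsf R}\rfloor \bmod 2^{k/2}$, componentwise. Higher fields vanish modulo $2^{k/2}$. After scaling, the lower fields of each user contribute a number in $[0,1)$.

A user of pair $i$ first rescales its output to $x+Z'$ and then reads in the same way. By (4), if $k_i>0$ then $Z'$ has variance at most $2^{k_1-k_i}$. The fields that this user reads have $o\ge k_1-k_i$.

So every reading equals its ideal value plus an error whose two integer components are at most $4+|Z|$ in absolute value. Here $Z$ is the noise at that terminal.

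Collect the errors in $e\in\mathbb Z^{L}$, where $L=2FN$. Since $\mathbb E|Z|<1$, with probability tending to one $e$ lies in $\mathcal E=\{e:\|e\|_1\le5L\}$, whatever is transmitted. Moreover,

$$|\mathcal E|\le2^L\binom{6L}{L}\le 2^{6L}=2^{12FN}.$$

Run the scheme on the actual readings. By linearity, on a successful state sequence a decoder outputs the data of its pair plus $\Lambda(e)$, where the map $\Lambda$ is determined by the states and the code. This identity holds even though $e$ depends on the signals. After subtracting its own data and trying every $e\in\mathcal E$, the user has at most $2^{12FN}$ candidates for its partner's data. With high probability they include the true one.

Finally, suppose a user's data list has $D$ bits. Let the user encode its message with a random codebook of $2^{D-12FN-\epsilon N}$ independent uniform data lists. The unsent codewords are independent of the candidates, so the probability that one of them is a candidate is at most $2^{-\epsilon N}$. Some fixed choice of codebooks therefore has vanishing error probability. ∎

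### B. Proof of the Outer Bounds

Fix a sequence of codes with vanishing error probability. We omit terms that vanish as $N\to\infty$. Write

$$W_i=W_{\mathsf A_i},\quad V=(W_{\mathsf B_1},W_{\mathsf B_2}),\quad Y_i=(Y_{\mathsf A_i},Y_{\mathsf B_i}),\quad Y=(Y_1,Y_2),$$

where $W_{\mathsf U_i}$ is the message of $\mathsf U_i$. Put $U_t=(W_1,V,Y^{t-1})$. Let $\bar{\mathbb E}$ denote the average over $t$ and the states. Define

$$a_t(s^t)=I(W_1;Y_1[t]\mid Y_1^{t-1},V,S^t=s^t),\qquad b_t(s^t)=I(W_2;Y[t]\mid U_t,S^t=s^t).$$

Future states are independent of everything up to time $t$. Fano's inequality and the chain rule therefore give $R_1\le\bar{\mathbb E}a_t$ and $R_2\le\bar{\mathbb E}b_t$.

*1) Bounds for any memory.* Given $s^t$, we have $a_t\le I(U_t;Y[t])$ and $b_t\le I(X_{\mathsf R}[t];Y[t]\mid U_t)$. Hence

$$a_t+b_t\le I(X_{\mathsf R}[t];Y[t])\le\nu(s[t])+\lambda_t .$$

Here $\nu(10)=\nu(11)=n_1$, $\nu(01)=n_2$, $\nu(00)=0$, and

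$$\lambda_t=\log\big(1+4\,\mathbb E[|X_{\mathsf R}[t]|^2\mid s^t]\big).$$

Jensen's inequality gives $\bar{\mathbb E}\lambda_t\le\log5$. Also $a_t=0$ when $s_1[t]=0$. So the *deficits*

$$d_t=s_1[t]\,n_1+\lambda_t-a_t,\qquad e_t=\nu(s[t])+\lambda_t-a_t-b_t$$

are nonnegative, and

$$\bar{\mathbb E}d_t\le\delta_1:=pn_1+\log5-R_1,\qquad \bar{\mathbb E}e_t\le\delta_2:=pn_1+pqn_2+\log5-R_1-R_2. \tag{5}$$

The single-pair bound $R_2\le pn_2+\log5$ follows in the same way. Thus (2) holds at $(n_1,n_2)$, with $\log5$ added to each right side.

*2) Delayed state information at the relay.* Condition on $s^{t-1}$. The input $X=X_{\mathsf R}[t]$ does not depend on $S[t]$. Let $\tilde Y_i$ be the output that pair $i$ would see if it were on, and let $\tilde Y=(\tilde Y_1,\tilde Y_2)$. Put $\tilde n_i=\min\{n_i,m\}$. Since $H(X)\le m$,

$$I(X;\tilde Y)\le\tilde n_1+\lambda_t,\qquad I(X;\tilde Y_2)\le\tilde n_2+\lambda_t .$$

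Averaging over $S[t]$ gives

$$R_1\le p\,\bar{\mathbb E}I(U_t;\tilde Y),\qquad R_2\le p(1+q)\,\bar{\mathbb E}I(X;\tilde Y\mid U_t).$$

Exchanging the pairs, with $U'_t=(W_2,V,Y^{t-1})$, gives

$$R_2\le p\,\bar{\mathbb E}I(U_t';\tilde Y_2),\qquad R_1\le \bar{\mathbb E}\big[pI(X;\tilde Y\mid U'_t)+pqI(X;\tilde Y_2\mid U'_t)\big].$$

The chains $U_t-X-\tilde Y$ and $U_t'-X-\tilde Y$ are Markov. Taking weighted sums,

$$(1+q)R_1+R_2\le p(1+q)\,\bar{\mathbb E}I(X;\tilde Y),$$

$$R_1+(1+q)R_2\le\bar{\mathbb E}\big[pI(X;\tilde Y)+pqI(X;\tilde Y_2)\big].$$

Also $R_2\le p\,\bar{\mathbb E}I(X;\tilde Y_2)$. So (1) holds at $(\tilde n_1,\tilde n_2)$, with $\log5$ added to each right side.

For $\mathrm r=\mathrm i$, the same argument applies with $X$, $\tilde Y$ and $\tilde Y_2$ all replaced by $Q[t-1]$. It gives $\mathscr C_m(\mathrm u,\mathrm i)\subseteq\mathscr D_{\mathrm d}(m,m)$.

*3) One step ahead.* Let $m<\infty$. Fix a history $h=s^{t-1}$ and write $Q=Q[t-1]$. The law of $(U_t,W_2,Q)$ given $h$ does not depend on $S[t]$, and $Y[t]$ is a noisy function of $Q$. Therefore

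$$a_t(h,11)+b_t(h,01)\le I(U_t;Q\mid h)+H(Q\mid U_t,h)\le m .$$

It follows that $n_1+n_2-m\le d_t(h,11)+e_t(h,01)$. Average over $t$ and $h$. Since the deficits are nonnegative, (5) gives

$$n_1+n_2-m\le\frac{\delta_1}{p^2}+\frac{\delta_2}{pq}. \tag{6}$$

*4) Two steps ahead, for $\mathrm u=\mathrm d$.* Condition on $h$. The users' inputs at time $t$ now do not depend on $S[t]$. Let $Y'$ and $Y''$ be the values that $Y_{\mathsf R}[t]$ takes in states $11$ and $01$, with the same inputs and noise. The difference $Y'-Y''$ is the signal of pair 1, which is a function of $U_t$.

For any fixed states at times $t$ and $t+1$, the outputs $(Y[t],Y[t+1])$ are obtained from $(Q,Y_{\mathsf R}[t])$ and independent downlink noise. The chain rule and data processing give

$$a_t(h,11)+a_{t+1}(h,11,11)\le I(U_t;Q,Y'),$$

$$b_t(h,01)+b_{t+1}(h,01,01)\le I(W_2;Q,Y''\mid U_t)=I(W_2;Q,Y'\mid U_t).$$

The right sides add up to

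$$I(U_t,W_2;Q,Y')\le m+I(U_t,W_2;Y'\mid Q)\le m+n_0+\log(1+4\Pi_t),$$

where $\Pi_t$ is the total power of the four users at time $t$, given $h$. The last term averages to at most $\log17$.

Each of the four terms on the left is at least $n_1$ or $n_2$ minus the corresponding deficit. Averaging as before,

$$2n_1+2n_2-n_0-m-\log17\le\Big(\frac1{p^2}+\frac1{p^4}\Big)\delta_1+\Big(\frac1{pq}+\frac1{p^2q^2}\Big)\delta_2. \tag{7}$$

*5) Proof of Theorems III.1 and III.2.* Every nonzero coefficient on the left sides of (1) and (2) is at least one. So a rate pair that violates these inequalities by at most $c$ satisfies them after being lowered by $c$. Replacing each $x_i$ by $\langle x_i\rangle$ reduces each right side by at most 4.

By Lemma IV.1, the schemes of Sections IV and V therefore achieve $\mathscr D_{\mathrm d}(\tilde n_1,\tilde n_2)$ and $\mathscr D_{\mathrm i}(n_1,n_2)$, lowered by 172. Parts 1 and 2 now give Theorem III.2 and Theorem III.1(a), since $172+\log5<175$.

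For (b) with $\mathrm r=\mathrm d$, the point $(pn_1,0)$ lowered by $172+\Delta_m$ lies in $\mathscr C_m$. Since $R_1\le pm$, we get $\Delta_m\ge p(n_1-m)-172$.

For (b) with $\mathrm r=\mathrm i$, the point $(pn_1,pqn_2)$ lowered by $172+\Delta_m$ lies in $\mathscr C_m$. At this point,

$$\delta_1+\delta_2\le3(172+\Delta_m)+2\log5 .$$

Note that $m^\star(\mathrm d,\mathrm i)=\max\{n_1+n_2,\ 2n_1+2n_2-n_0\}$. For either $\mathrm u$, inequality (6), together with (7) when $\mathrm u=\mathrm d$, gives

$$m^\star-m\le\log17+\frac{2(\delta_1+\delta_2)}{p^4q^2}.$$

Rearranging proves (b) with $\Delta=175$. ∎

### C. Proof of Proposition III.3

Put $\theta=1-p/2=(1+q)/2$, and fix an integer $\ell>\mu/(1-\theta)$. Split time into blocks of $\ell$ slots. Consider a block that starts at time $t$ and has state $10$ throughout.

By the chain rule, the sum of $a_\tau+b_\tau$ over the block is at most the information that $(U_t,W_2)$ shares with $Q[t-1]$ and all outputs in the block, including the relay's. Expand this information in time order.

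- The register contributes at most $\mu n$.
- Each $Y[\tau]$ contributes zero, since the earlier terms determine $X_{\mathsf R}[\tau]$.
- Each $Y_{\mathsf R}[\tau]$ contributes at most $\theta n+\log(1+2\Pi_\tau)$, where $\Pi_\tau$ is now the conditional power of pair 1.

Such a block has probability $(pq)^\ell$. Hence

$$\bar{\mathbb E}[S_1e_t]\ge\eta n-\log5,\qquad \eta:=(pq)^\ell(1-\theta-\mu/\ell)>0 .$$

For $\mathrm r=\mathrm i$, (5) then gives

$$R_1+R_2\le(p(1+q)-\eta)n+O(1).$$

For $\mathrm r=\mathrm d$, the equal downlink SNRs give $b_t(h,01)=b_t(h,10)\le b_t(h,11)$. So $R_2\le(1+q)\bar{\mathbb E}[S_1b_t]$, and

$$(1+q)R_1+R_2\le(1+q)\bar{\mathbb E}[S_1(a_t+b_t)]\le(1+q)(p-\eta)n+O(1).$$

By [1, Theorem III.1], $\mathscr C_\infty(\mathrm u,\mathrm r)$ is within a bounded gap of the intersection of $\mathscr D_{\mathrm r}(n,n)$ with the uplink region. Here the uplink region is

$$R_1\le p\theta n,\qquad R_2\le2pn,\qquad R_1+R_2\le(2p+pq\theta)n .$$

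The intersection contains $(p\theta n,p\theta n)$ for $\mathrm r=\mathrm i$ and $(\rho n,\rho n)$ for $\mathrm r=\mathrm d$. Each of these points violates the corresponding bound above by a positive multiple of $n$. ∎

### D. Proof of Theorem III.4

Put $\gamma_j=1-q^j$ and $[j]=\{1,\dots,j\}$.

*1) Outer bounds.* Let $V$ collect the messages of all the $\mathsf B_i$. At time $t$, let $U_j=(V,W_{[j]},Y_{[j]}^{t-1})$, with $U_0$ constant. Fano's inequality gives

$$R_j\le\bar{\mathbb E}I(U_j;Y_{[j]}[t]\mid U_{j-1}).$$

For $\mathrm r=\mathrm d$, the right side is at most $\gamma_j\bar{\mathbb E}I(U_j;\tilde Y\mid U_{j-1})$. Summing, for any ordering of the pairs,

$$\sum_jR_j/\gamma_j\le n+\log(1+2K).$$

Also $R_1\le pm$.

For $\mathrm r=\mathrm i$, summing the first $j$ bounds gives $R_1+\dots+R_j\le\gamma_jn+\log(1+2K)$. In states whose first active pair is $j$, only the $j$th term is nonzero. Bounding that term by the register gives

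$$R_1+\dots+R_j\le\gamma_{j-1}n+pq^{j-1}I_j+\log(1+2K),$$

where $I_j=\bar{\mathbb E}I(U_j;Q[t-1]\mid U_{j-1})$ and $\sum_jI_j\le m$. So if the point $(pq^{j-1}n)_j$ lowered by $\delta$ is achievable, then

$$Kn-m\le \frac{K\big(K\delta+\log(1+2K)\big)}{pq^{K-1}}.$$

*2) Inner bounds.* Use one field of width $\langle n\rangle$. Only one pair will transmit at a time, so Lemma IV.1 applies with $F=2K+1$.

For $\mathrm r=\mathrm i$, run Section V-A with $K$ cells and a priority order. This delivers $pq^{j-1}$ words per slot to the $j$th pair. These points are the dominant vertices of the polymatroid $\{\sum_{i\in B}R_i\le\gamma_{|B|}\text{ for all }B\}$.

For $\mathrm r=\mathrm d$, a vector with $R_1\ge R_2\ge\cdots$ is a nonnegative combination of the indicator vectors of the sets $[J]$. By time-sharing, it suffices to deliver $L$ words to each of $J$ pairs in $L\sum_{j\le J}1/\gamma_j+o(L)$ slots. The other pairs are ignored, so take $J=K$.

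The relay has one cell. It transmits the cell and overwrites it whenever some pair is on. The users run the pooling scheme of [10], [11] through this cell, as follows.

Each nonempty set $B$ of pairs has a pool of words that all its members can send. Pool $\{i\}$ holds the data of pair $i$. Phase $j$ lasts $\binom Kj\tau_jL$ slots.

In each active slot of Phase $j$, public randomness chooses an active pair uniformly, and then a $j$-set $B$ containing it uniformly. That pair sends a random binary combination of pool $B$. The word is read by the next active set $T$. If $T\not\subseteq B$, it joins pool $B\cup T$. The last word of each phase is discarded.

By symmetry $B$ is uniform, and $T$ is independent of it. So each $(B,T)$ occurs $\tau_jL\,p^{|T|}q^{K-|T|}+o(L)$ times.

Fix $i\in B$ with $|B|=j$. Pair $i$ either reads, or later decodes from a larger pool, $\gamma_{K-j+1}\tau_jL+o(L)$ combinations of pool $B$. The words of pool $B$ that it has not read number $w_jL+o(L)$, where

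$$w_j=\mathbf 1\{j=1\}+q^{K-j+1}\sum_{B':\,i\in B'\subsetneq B}\tau_{|B'|}\,p^{\,j-|B'|}.$$

Define $\tau_j$ recursively by $\gamma_{K-j+1}\tau_j=w_j$, and lengthen the phases successively by arbitrarily small fractions. By the rank argument of Section IV-B, every pair then decodes its pools from the largest to the smallest.

It remains to add up the durations. The recursion can be written as

$$\tau_{|B|}=\mathbf 1\{|B|=1\}+\sum_{B':\,i\in B'\subseteq B}\tau_{|B'|}\,p^{|B\setminus B'|}q^{K-|B|+1}.$$

Sum it over all $B$ with $i\in B\subseteq\{i,\dots,K\}$, and call the resulting left side $\sigma_i$. The binomial theorem gives $\sigma_i=1+q^i\sigma_i$, so $\sigma_i=1/\gamma_i$. Every set has exactly one smallest element, so the total duration is $L\sum_i1/\gamma_i$.

Comparing these inner and outer bounds as in part 5 of Appendix B proves the theorem. ∎

## References

[1] S.-C. Lin and I-H. Wang, "On two-pair two-way relay channel with an intermittently available relay," arXiv:1504.05679, 2015.

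[2] W. Nam, S.-Y. Chung, and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," *IEEE Trans. Inf. Theory*, 2010.

[3] A. Sezgin, A. S. Avestimehr, M. A. Khajehnejad, and B. Hassibi, "Divide-and-conquer: Approaching the capacity of the two-pair bidirectional Gaussian relay network," *IEEE Trans. Inf. Theory*, 2012.

[4] S.-C. Lin and I-H. Wang, "Gaussian broadcast channels with intermittent connectivity and hybrid state information at the transmitter," *IEEE Trans. Inf. Theory*, 2018.

[5] P. Pakzad, C. Fragouli, and A. Shokrollahi, "Coding schemes for line networks," *Proc. IEEE ISIT*, 2005.

[6] D. S. Lun, P. Pakzad, C. Fragouli, M. Médard, and R. Koetter, "An analysis of finite-memory random linear coding on packet streams," *Proc. WiOpt*, 2006.

[7] B. N. Vellambi, N. Torabkhani, and F. Fekri, "Throughput and latency in finite-buffer line networks," arXiv:1012.2628, 2010.

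[8] V. Jamali, N. Zlatanov, A. Ikhlef, and R. Schober, "Achievable rate region of the bidirectional buffer-aided relay channel with block fading," arXiv:1311.4310, 2013.

[9] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback – capacity and algorithms," *Proc. NetCod*, 2009.

[10] C.-C. Wang, "On the capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2012.

[11] M. Gatzianas, L. Georgiadis, and L. Tassiulas, "Multiuser broadcast erasure channel with feedback – capacity and algorithms," *IEEE Trans. Inf. Theory*, 2013.

[12] C.-C. Wang and J. Han, "The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2014.

[13] H. Maleki, S. A. Jafar, and S. Shamai, "Retrospective interference alignment," arXiv:1009.3593, 2010.

[14] A. ParandehGheibi, J. K. Sundararajan, and M. Médard, "Collision helps: Algebraic collision recovery for wireless erasure networks," *Proc. IEEE WiNC*, 2010.

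[15] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[16] M. Anand and P. R. Kumar, "A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model," *IEEE Trans. Inf. Theory*, 2011.

[17] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 1984.
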